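# A sharp lower bound on the degrees of freedom of regularised surface splines within tight bounds on random errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The radial basis function method of Banholzer, Fliege and Werner for noisy global optimisation fits a regularised least-squares surface. Its adaptive rule takes the largest regularisation parameter for which every residual respects a known error bound. We determine how little smoothing this rule permits. We consider surface splines with exponent $\nu$ in dimension $d$, equal weights, and independent errors in $[-\epsilon,\epsilon]$. The errors must come within $t\epsilon$ of either end point with probability at least a multiple of $t^\alpha$ for some $\alpha<2$, as uniform errors do. If the $n$ sample points contain no very large cluster, then with probability tending to one, for any objective function and any $\epsilon$, every feasible parameter leaves at least $(1/2-o(1))n$ degrees of freedom. The squared semi-norm of the surface is then at least of order $\epsilon^2n^{1+\nu/d}$. The constant $1/2$ is optimal for every surface spline, and the result fails for $\alpha=2$ and without the condition on clusters. If the domain has interior points, the errors are redrawn in each iteration and a fraction $\theta>0$ of the steps is global, the bounds hold along the iterates of the method with $\theta/2$ in place of $1/2$. The parameter is then $O(n^{-1-\nu/d})$ in probability, without any decay of the error bounds.

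**Keywords** Global optimisation · Controlled noise · Radial basis functions · Smoothing splines · Discrepancy principle · Degrees of freedom

**Mathematics Subject Classification** 90C26 · 65D10 · 62G08

## 1 Introduction

Suppose that an expensive function $f$ is to be minimised over a compact set $\mathcal X\subset\mathbb R^d$, and that at the sample points $x_1,\dots,x_n$ only the perturbed values

$$y_i=f(x_i)+\epsilon\,\xi_i,\qquad |\xi_i|\le 1,\qquad i=1,\dots,n, \tag{1}$$

are available, with a known error bound $\epsilon>0$. For this situation, Banholzer et al. [1] extend the radial basis function (RBF) method of Gutmann [9]. With unit weights, their response surface $s^\gamma$ minimises

$$\gamma\|s\|_\phi^2+\frac1n\sum_{i=1}^n\big(s(x_i)-y_i\big)^2, \tag{2}$$

where the semi-norm $\|s\|_\phi$ measures the bumpiness of $s$. They propose to determine $\gamma$, exactly or by backtracking, from the *auxiliary problem*

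$$\max\ \gamma\quad\text{s.t.}\quad |s^\gamma(x_i)-y_i|\le\epsilon,\quad i=1,\dots,n, \tag{3}$$

cf. [1], problem (31). The aim is a surface that is as smooth as the error bounds allow. We call $\gamma>0$ *feasible* if it satisfies the constraints of (3).

Two questions about this rule are left open in [1]. The first is how much smoother than the interpolant the surface actually becomes. The second concerns the size of $\gamma$. The convergence theory in [1] needs $\gamma=o(1/n)$, and Theorem 3 of [1] derives this from $\epsilon=o(1/n)$ and a lower bound on the bumpiness. The numerical illustration in [1], however, uses uniformly distributed errors whose bounds are of order $n^{-0.4}$.

Rule (3) is a maximum-norm version of the *discrepancy principle* of Morozov [10] and Reinsch [11]. The usual version constrains the residual sum of squares and is well understood. Wahba [17] found that it tends to oversmooth, and Celisse and Wahl [5] prove oracle inequalities for it for a large class of kernel methods. Closer to (3), Davies and Meise [8] constrain residual sums over many intervals simultaneously, for Gaussian noise, and show that heavy smoothing remains feasible for their thresholds.

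For *bounded errors*, Thao and Vetterli [16] observe that linear reconstructions from quantised data need not respect the quantisation bounds, and that they can be improved by enforcing them. Clason [6] treats uniform noise by changing the data term to the maximum norm. Relaxed interpolation minimises $\|s\|_\phi$ directly under the error constraints, see [1], Sect. 3, and Costa and Nannicini [7]. We are not aware of an earlier result on how far the parameter of a least-squares smoother has to be lowered before pointwise bounds hold.

We answer both questions for surface splines and independent errors that reach their bound, in the sense of Assumption 1 below. The amount of smoothing is measured by the *degrees of freedom* $\sum_ih_i$, where the *leverage* $h_i$ is the weight of $y_i$ in the fitted value $s^\gamma(x_i)$. Interpolation has $n$ degrees of freedom.

1. If the sample points contain no very large cluster, then with high probability every feasible $\gamma$ has at least $(1/2-o(1))n$ degrees of freedom. The fitted values retain asymptotically at least a quarter of the noise variance. For well-separated points, the bumpiness is at least of the same order as that of the interpolant to the errors (Theorem 1).
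2. If $\mathcal X$ has interior points, the errors are redrawn in each iteration and a positive fraction of the steps is global, corresponding bounds hold for the points generated by the method. In particular, $n\gamma\to0$ in probability with no condition on the size of $\epsilon$ (Theorem 2).
3. The constant $1/2$ and the range of exponents in Assumption 1 are optimal, and a condition on clusters is necessary (Sect. 5).

The constant $1/2$ has a simple source. If $f=0$ and all errors equal $-\epsilon$, except for an error $+\epsilon$ at $x_i$, then the residual at $x_i$ is $2(1-h_i)\epsilon$. We show that random errors are asymptotically as restrictive as such patterns. Two difficulties arise. The sample points are irregular, so no equivalent-kernel approximation such as that of Silverman [13] is available. Moreover, the constraints in (3) need not be monotonic in $\gamma$, so all larger parameters must be excluded simultaneously, including those for which such patterns are far too unlikely to occur.

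Section 2 recalls the method, Sect. 3 states the results, and Sect. 4 proves them. Section 5 gives the examples on sharpness, and Sect. 6 concludes. Table 1 collects the notation.

**Table 1** Main notation

| Notation | Meaning |
|---|---|
| $\phi$, $\nu$, $m$ | Surface spline, its exponent and its order |
| $\mathcal P$, $\tilde m$ | Polynomials of degree at most $m-1$, and their dimension |
| $S_\gamma$ | Matrix mapping the data to the fitted values |
| $h_i(\gamma)$, $\mathrm{df}(\gamma)$ | Diagonal entries and trace of $S_\gamma$ |
| $N(z,t)$ | Number of sample points within distance $t$ of $z$ |
| $n_u$ | Number of sample points that are not crowded |
| $\mu_n^\gamma$ | Function governing the global search |

## 2 The RBF method for noisy objective functions

Fix $\nu\in\mathbb N$ and an integer $m\ge\lfloor\nu/2\rfloor+1$. Let $\phi(r)=\pm r^\nu$ for odd $\nu$ and $\phi(r)=\pm r^\nu\log r$ for even $\nu$, with the sign $(-1)^{\lfloor\nu/2\rfloor+1}$. Coefficients $a_j$ attached to finitely many points $z_j\in\mathcal X$ *annihilate* $\mathcal P$ if $\sum_ja_jp(z_j)=0$ for all $p\in\mathcal P$. The space $\mathcal A$ consists of all functions $s=\sum_ja_j\phi(\|\cdot-z_j\|_2)+p$ with such coefficients and $p\in\mathcal P$. Its semi-norm is given by $\|s\|_\phi^2=\sum_{j,k}a_ja_k\phi(\|z_j-z_k\|_2)$.

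We use the following standard facts, see Wendland [18], Chapters 8 and 10. If $a$ annihilates $\mathcal P$, then

$$\Big(\sum_ja_ju(z_j)\Big)^2\le\|u\|_\phi^2\sum_{j,k}a_ja_k\phi(\|z_j-z_k\|_2),\qquad u\in\mathcal A. \tag{4}$$

The sample points are always assumed to be distinct and $\mathcal P$-unisolvent. Then

$$\min\{\|s\|_\phi^2: s\in\mathcal A,\ s(x_i)=y_i\text{ for all }i\}=y^\top Ay,$$

where $A$ is symmetric and positive semi-definite, and its null space consists of the value vectors of $\mathcal P$. If $y_i=u(x_i)$ for some $u\in C_c^\infty(\mathbb R^d)$, then

$$y^\top Ay\le C\int\|\omega\|_2^{d+\nu}|\hat u(\omega)|^2\,d\omega, \tag{5}$$

where $C$ depends only on $d$ and $\nu$.

Fix a smooth function $\psi$ with values in $[0,1]$, support in the open unit ball and $\psi(0)=1$. Let $\psi_{z,t}$ be the vector with entries $\psi((x_j-z)/t)$. By (5) and scaling, there is $C_0\ge1$, independent of the points, with

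$$\psi_{z,t}^\top A\,\psi_{z,t}\le C_0t^{-\nu}. \tag{6}$$

**Construction of response surface**

The minimiser $s^\gamma\in\mathcal A$ of (2) has the vector of fitted values $S_\gamma y$, and

$$S_\gamma=(I+n\gamma A)^{-1},\qquad \|s^\gamma\|_\phi^2=y^\top S_\gamma AS_\gamma y. \tag{7}$$

The matrix $S_\gamma$ is symmetric, has eigenvalues in $(0,1]$ and fixes constant vectors. We put $h_i(\gamma)=(S_\gamma)_{ii}$ and $\mathrm{df}(\gamma)=\operatorname{tr}S_\gamma$. For $n>\tilde m$, the function $\mathrm{df}$ decreases strictly and continuously from $n$ to $\tilde m$.

**Determination of next evaluation point**

In iteration $n$, let $s_n$ be the surface with parameter $\gamma_n$, and let $f_n^*\le\min_{\mathcal X}s_n$ be a target value. The method takes $x_{n+1}$ as a minimiser of $\mu_n^{\gamma_n}(z)[f_n^*-s_n(z)]^2$, or of $\mu_n^{\gamma_n}$ if $f_n^*=-\infty$, where

$$\mu_n^\gamma(z)=\min\Big\{\|u\|_\phi^2+\frac1{n\gamma}\sum_{i=1}^nu(x_i)^2:\ u\in\mathcal A,\ u(z)=1\Big\}.$$

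Applying (6) to the points $x_1,\dots,x_n,z$ gives

$$\mu_n^\gamma(z)\le C_0t^{-\nu}+\frac{N(z,t)}{n\gamma},\qquad t>0. \tag{8}$$

For a fixed $\kappa\ge1$, we call step $n$ *global* if

$$\mu_n^{\gamma_n}(x_{n+1})\le\kappa\inf_{z\in\mathcal X}\mu_n^{\gamma_n}(z). \tag{9}$$

A minimiser over $\mathcal X$ satisfies (9) with $\kappa=(1+2/\tau)^2$ whenever $f_n^*<\min_{\mathcal X}s_n-\tau\|s_n\|_\infty$ for some $\tau>0$. For unit weights, this inequality follows from the target value condition (44) of [1]. Definition (9) also admits approximate minimisers.

## 3 Lower bounds for feasible surfaces

### 3.1 Assumptions on errors and sample points

**Assumption 1** The errors $\xi_1,\dots,\xi_n$ are independent with values in $[-1,1]$. There are $p_0\in(0,1]$ and $\alpha\in[1,2)$ such that, for all $i$ and $0<t\le1$,

$$\mathbb P(\xi_i\ge1-t)\ge p_0t^\alpha\qquad\text{and}\qquad\mathbb P(\xi_i\le-1+t)\ge p_0t^\alpha.$$

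Uniform errors, truncated normal errors and random signs satisfy this with $\alpha=1$. The errors need not be centred or identically distributed. Taking $t=1/2$ shows that $\sigma^2:=\min_i\operatorname{Var}\xi_i\ge(p_0/4)^2$. Throughout, we set

$$\beta=\frac{2-\alpha}{30},\qquad r_n=n^{-\beta/d}.$$

The value of $\beta$ has not been optimised.

**Definition 1** A sample point $x_i$ is *crowded* if $N(x_i,r_n)>n/\log^3n$. The number of sample points that are not crowded is denoted by $n_u$.

For large $n$, quasi-uniform points are not crowded, because a ball of radius $r_n$ contains only $O(n^{1-\beta})$ of them. In general, the absence of crowded points requires neither a minimal separation nor a small fill distance.

### 3.2 Main results

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $d,\nu,m,\mathcal X,p_0,\alpha$ and the tolerance $\delta$. In particular, they do not depend on $f$, $\epsilon$ or the sample points.

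**Theorem 1** *Let $x_1,\dots,x_n\in\mathcal X$ be deterministic, distinct and $\mathcal P$-unisolvent. Let $f:\mathcal X\to\mathbb R$ and $\epsilon>0$ be arbitrary, let Assumption 1 hold, and let $\delta\in(0,1/4)$. With probability at least $1-Cn^{-\beta}$, all feasible $\gamma$ have the following properties.*

*(a) It holds that $\gamma\le r_n^{d+\nu}$.*

*(b) At least $n_u-\delta n$ indices satisfy $h_i(\gamma)\ge1/2-\delta$. Hence*

$$\mathrm{df}(\gamma)\ge\frac{n_u}{2}-2\delta n.$$

*(c) It holds that $\sum_{i=1}^n\big(s^\gamma(x_i)-f(x_i)\big)^2\ge\sigma^2\epsilon^2\,(n_u/4-\delta n)$.*

*(d) If $n_u\ge\delta n$, then $\gamma\le Cn^{-1-\nu/d}$ and $\|s^\gamma\|_\phi^2\ge c\,\epsilon^2n^{1+\nu/d}$.*

Since the theorem covers all feasible parameters, it applies to the exact solution of (3) and to every backtracking strategy.

**Remark 1** Suppose that the sample points are at least $2t$ apart, with $t\ge cn^{-1/d}$. Apply (5) to $u=\epsilon\sum_i\xi_i\psi((\cdot-x_i)/t)$. After scaling to $t=1$, the integral is bounded by a squared Sobolev norm of integer order, which is additive over disjoint supports. Thus the interpolant to the errors has squared semi-norm at most $C\epsilon^2n^{1+\nu/d}$, which matches (d).

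Now let $f$ be a fixed function in the native space, so that its interpolants have bounded semi-norm, and let $\epsilon^2n^{1+\nu/d}\ge1$. With high probability, rule (3) then reduces the bumpiness of the noisy interpolant by no more than a constant factor. By contrast, relaxed interpolation has bounded semi-norm, because the interpolant to the exact values satisfies its constraints.

The next theorem concerns the iterative noise model of [1] with errors drawn afresh in each iteration. It needs no assumption on crowding. All choices made by the algorithm are taken to be measurable.

**Theorem 2** *Let $\mathcal X$ have nonempty interior. Let the method start from fixed $\mathcal P$-unisolvent points $x_1,\dots,x_{n_0}$ and generate distinct points. Assume the following.*

- *The data in iteration $n$ have the form (1) with an arbitrary deterministic bound $\epsilon^{(n)}>0$. Conditionally on $x_1,\dots,x_n$, their errors satisfy Assumption 1 with fixed $p_0$ and $\alpha$.*
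- *Each $\gamma_n$ is feasible.*
- *All steps in a deterministic set $G\subset\mathbb N$ of lower density $\theta>0$ are global.*

*Then, for every $\delta>0$, with probability at least $1-Cn^{-\beta}$,*

$$\mathrm{df}(\gamma_n)\ge\Big(\frac\theta2-\delta\Big)n,\qquad\gamma_n\le Cn^{-1-\nu/d},\qquad\|s_n\|_\phi^2\ge c\,(\epsilon^{(n)})^2n^{1+\nu/d}. \tag{10}$$

*Here the constants may also depend on $\kappa$, $G$ and the initial points. Moreover, $\{x_n\}$ is almost surely dense in $\mathcal X$.*

**Remark 2** The iterative noise illustration in [1] has $d=1$, $\nu=2$ and uniform errors with $\epsilon^{(n)}=0.5\,n^{-0.4}$. For these values, Theorem 3 of [1] yields $\gamma_n=O(n^{-0.4})$. Under the assumptions of Theorem 2, with probability tending to one, we obtain $\gamma_n\le Cn^{-3}$ and $\|s_n\|_\phi^2\ge cn^{2.2}$. The bumpiness thus diverges although the noise vanishes.

## 4 Proof of the lower bounds

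When $\gamma$ is fixed, we write $\lambda=n\gamma$, $S=S_\gamma$ and $h_i=h_i(\gamma)$. Since $S^2\preceq S$, we have $\sum_jS_{ij}^2\le h_i$. By enlarging $C$ in the theorems, we may assume that $n$ is large.

### 4.1 Leverages for arbitrary sample points

The first lemma is a version of the classical eigenvalue estimates by piecewise polynomial approximation, cf. Birman and Solomyak [2].

**Lemma 1** *For any $\lambda>0$, the diagonal entries $h_i$ of $S=(I+\lambda A)^{-1}$ satisfy*

$$1/h_i\le N(x_i,t)+C_0\lambda t^{-\nu},\qquad t>0. \tag{11}$$

*If the points $x_i$, $i\in T$, lie in a ball of radius $r$, and $0<t\le r$, then*

$$\sum_{i\in T}h_i\le C(r/t)^d+\tilde m|T|\,t^\nu/\lambda. \tag{12}$$

*In particular,*

$$\mathrm{df}(\gamma)\le C\big(1+\gamma^{-d/(d+\nu)}\big). \tag{13}$$

*Proof* For every vector $a$,

$$a^\top Sa=\max_{y\ne0}\frac{(a^\top y)^2}{\|y\|_2^2+\lambda y^\top Ay}. \tag{14}$$

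Taking $a=e_i$ and $y=\psi_{x_i,t}$ gives (11).

For (12), first assume that the points indexed by $T$ have diameter at most $t$. Let $\Pi$ be the orthogonal projection in $\mathbb R^T$ onto the vectors that annihilate $\mathcal P$. Then $I-\Pi$ has rank at most $\tilde m$. Let $\Phi=(\phi(\|x_i-x_j\|_2))_{i,j\in T}$. By (4) and (14), $a^\top S_{TT}\,a\le a^\top\Phi a/\lambda$ on the range of $\Pi$.

For even $\nu$, we may replace $\log r$ by $\log(r/t)$ in $\phi$ without changing this quadratic form. Indeed, every monomial of $\|x-x'\|_2^\nu$ has degree at most $m-1$ in $x$ or in $x'$. For either parity of $\nu$, the matrix $\Phi$ now has zero diagonal and entries of modulus at most $t^\nu$. Hence

$$\operatorname{tr}(\Pi\Phi)=-\operatorname{tr}((I-\Pi)\Phi)\le\tilde m|T|t^\nu.$$

Since $S_{TT}\preceq I$, it follows that $\operatorname{tr}S_{TT}\le\tilde m+\tilde m|T|t^\nu/\lambda$.

Partitioning a ball of radius $r$ into at most $C(r/t)^d$ sets of diameter at most $t$ proves (12). For (13), take a ball containing $\mathcal X$ and $t=\min\{r,\gamma^{1/(d+\nu)}\}$. □

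The next lemma replaces the equivalent kernel. It shows that most rows of $S$ collect almost unit mass on $O(1/h_i)$ entries, however the points are placed.

**Lemma 2** *For $\delta\in(0,1/4)$, there is $M=M(\delta,d,\nu,m)$ such that, for all sample points and all $\lambda>0$, all but at most $\delta n$ indices $i$ admit an index set $B_i\ni i$ with*

$$|B_i|\le M/h_i\qquad\text{and}\qquad\sum_{j\in B_i}|S_{ij}|\ge1-\delta. \tag{15}$$

We call such indices *regular*. By the Cauchy–Schwarz inequality, they satisfy

$$\sum_jS_{ij}^2\ge h_i/(2M). \tag{16}$$

*Proof* Assign to $i$ the level $k=k(i)\ge0$ with $2^{-k-1}<h_i\le2^{-k}$. Put

$$t_k=(C_0\lambda2^{-k}/\delta^2)^{1/\nu},\qquad B_i=\{j:\|x_j-x_i\|_2\le t_{k(i)}\}.$$

Let $u=\psi_{x_i,t_k}$. We have $I-S=\lambda SA$ and $\lambda SAS=S-S^2\preceq S$. The Cauchy–Schwarz inequality for $A$ and (6) therefore give

$$\big(1-(Su)_i\big)^2=\big(\lambda e_i^\top SAu\big)^2\le h_i\,\lambda u^\top Au\le h_iC_0\lambda t_k^{-\nu}\le\delta^2.$$

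The entries of $u$ lie in $[0,1]$ and vanish outside $B_i$, so the second condition in (15) holds for every $i$. Call $i$ *bad* if $|B_i|>M2^{k(i)}$. It suffices to show that at most $\delta n$ indices are bad.

Let $T$ be the set of indices of level $k$ whose points lie in a given ball of radius $2t_k$. Apply (12) with $t$ defined by $\tilde mt^\nu/\lambda=2^{-k-2}$. The ratio $t_k/t\ge1$ does not depend on $k$ or $\lambda$, so $|T|2^{-k-1}\le C+|T|2^{-k-2}$. Thus $|T|\le M_02^k$ for a constant $M_0$.

Now go through the bad indices in order of decreasing level. Keep $i$ if the closed ball of radius $t_{k(i)}$ about $x_i$ is disjoint from the balls kept so far. Every bad point of level $k$ lies within distance $2t_k$ of a kept point of level at least $k$. The number of bad indices is therefore at most

$$\sum_{j\text{ kept}}\ \sum_{k\le k(j)}M_02^k\le\frac{2M_0}{M}\sum_{j\text{ kept}}|B_j|\le\frac{2M_0}{M}\,n.$$

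Choose $M=2M_0/\delta$. □

### 4.2 A fixed regularisation parameter

Let $f_X=(f(x_i))_{i}$, and define

$$b_\gamma=-(I-S_\gamma)f_X/\epsilon,\qquad g_\gamma=S_\gamma\xi+b_\gamma,\qquad q_\gamma=\xi-g_\gamma.$$

Then $\epsilon g_\gamma$ is the vector of errors of the fitted values, and $\epsilon q_\gamma$ is the vector of residuals. Feasibility means $\|q_\gamma\|_\infty\le1$. We work with the slightly larger event

$$E_\gamma=\{\|q_\gamma\|_\infty\le1+n^{-2}\},$$

and drop the subscript $\gamma$ from the vectors where possible. An event is called *negligible* if its probability is $O(n^{-k})$ for every $k$, uniformly in $f$, $\epsilon$, $\gamma$ and the sample points.

We use two standard inequalities. Let $F\ge0$ be convex and $L$-Lipschitz with respect to the Euclidean norm. By Talagrand's inequality [15], $F(\xi)$ deviates from its median by more than $t$ with probability at most $4\exp(-t^2/(16L^2))$. The median therefore differs from $(\mathbb EF^2)^{1/2}$ by at most $CL$, and

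$$\mathbb P\big(F\le(\mathbb EF^2)^{1/2}-t\big)\le C\exp(-ct^2/L^2). \tag{17}$$

Further, if $Z=a_0+\sum_{j\ge1}a_j\xi_j$, then $\mathbb EZ^2\ge(\mathbb EZ)^2+\sigma^2\sum_{j\ge1}a_j^2$ and $\mathbb EZ^4\le C(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives

$$\mathbb P\Big(|Z|\ge c\big(\textstyle\sum_{j\ge1}a_j^2\big)^{1/2}\Big)\ge c. \tag{18}$$

Under heavy smoothing, a fitted value that is too high should conflict with an error near $-\epsilon$, and conversely. To make this precise we must remove the dependence of the fit on that error. We do so by a random partition, a device familiar from matrix paving, cf. Bourgain and Tzafriri [3].

**Lemma 3** *Let $\gamma$, an index set $J$ and a number $U$ be deterministic, with*

$$U\ge n^{1/2-\beta},\qquad U\ge n^{-2\beta}\sum_{i\in J}\sqrt{h_i},\qquad U\ge8\sum_{i\in J}h_i. \tag{19}$$

*Then $E_\gamma\cap\{\sum_{i\in J}|g_i|\ge U\}$ is negligible, uniformly in $J$ and $U$.*

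*Proof* Let $K=\lceil n^{5\beta}\rceil$. For a partition of $J$ into classes $J_1,\dots,J_K$ and $i\in J_l$, put $\rho_i^2=\sum_{j\in J_l\setminus\{i\}}S_{ij}^2$. If the classes are assigned independently and uniformly at random, the expectation of $\rho_i$ is at most $\sqrt{h_i/K}$. We may thus fix a partition with

$$\sum_{i\in J}\rho_i\le K^{-1/2}\sum_{i\in J}\sqrt{h_i}\le n^{-\beta/2}U.$$

For $i\in J_l$, write

$$g_i=g_i'+h_i\xi_i+\sum_{j\in J_l\setminus\{i\}}S_{ij}(\xi_j-\mathbb E\xi_j),$$

where $g_i'$ depends only on the errors outside $J_l$. By Hoeffding's inequality, outside a negligible event,

$$|g_i-g_i'|\le h_i+\rho_i\log n,\qquad i\in J. \tag{20}$$

Put $\eta_i=h_i+\rho_i\log n+n^{-2}$ and $z_i=(|g_i'|-\eta_i)_+$. For large $n$, we have $\sum_{i\in J}\eta_i\le U/4$.

Suppose that (20) and the event of the lemma both occur. Then

$$|\xi_i-g_i'|\le1+\eta_i \tag{21}$$

for all $i\in J$, which implies $z_i\le2$. Moreover, $\sum_{i\in J}z_i\ge U-2\sum_{i\in J}\eta_i\ge U/2$. Hence some class satisfies

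$$\max_{i\in J_l}z_i\le2,\qquad\sum_{i\in J_l}z_i\ge U/(2K). \tag{22}$$

Fix $l$ and condition on the errors outside $J_l$. They determine whether (22) holds, and we assume that it does. The events (21) for $i\in J_l$ are now independent. If $z_i>0$, then (21) requires $\xi_i\operatorname{sgn}g_i'\ge-1+z_i$, which fails with probability at least $p_0(z_i/2)^\alpha$. By Jensen's inequality, the conditional probability that (21) holds throughout $J_l$ is at most

$$\exp\Big(-p_0\sum_{i\in J_l}(z_i/2)^\alpha\Big)\le\exp\Big(-p_0n^{1-\alpha}\Big(\frac U{4K}\Big)^\alpha\Big)\le\exp(-cn^{3\beta}).$$

The last step uses $1-\alpha+\alpha(1/2-6\beta)\ge15\beta-12\beta$. Summing over $l$ completes the proof. □

We can now exclude almost the whole range of leverages below $1/2$.

**Lemma 4** *Let $\delta\in(0,1/4)$, and let $\gamma$ be deterministic. If at least $3\delta n$ indices satisfy*

$$\frac{\log^3n}{3n}\le h_i\le\frac12-\delta, \tag{23}$$

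*then $E_\gamma$ is negligible.*

*Proof* By Lemma 2, at least $2\delta n$ of these indices are regular. One of the following two cases therefore occurs.

*Case 1: a set $J$ of at least $\delta n$ regular indices satisfies (23) and $h_i\le n^{-1/4}$.* The function $F=\sum_{i\in J}|g_i|$ is convex and $\sqrt n$-Lipschitz in $\xi$. By (16) and (18),

$$\mathbb EF\ge c\sum_{i\in J}\sqrt{h_i}=:2U.$$

By (23), we have $U\ge c\sqrt n\log^{3/2}n$, so $\{F<U\}$ is negligible by (17). Since $\sum_Jh_i\le n^{-1/8}\sum_J\sqrt{h_i}$, the conditions (19) hold for large $n$. Lemma 3 shows that $E_\gamma\cap\{F\ge U\}$ is negligible as well.

*Case 2: at least $\delta n$ regular indices satisfy $n^{-1/4}<h_i\le1/2-\delta$.* We claim that each of them has

$$\mathbb E(|q_i|-1)_+^2\ge ch_i^2. \tag{24}$$

Write $q_i=(1-h_i)\xi_i-Z$, where $Z=b_i+\sum_{j\ne i}S_{ij}\xi_j$ is independent of $\xi_i$. If $h_i\le1/(4M)$, then (16) gives $\sum_{j\ne i}S_{ij}^2\ge h_i/(4M)$. By (18), there is then a constant $c_1\in(0,1]$ with $\mathbb P(|Z|\ge3c_1\sqrt{h_i})\ge c$. Put $h_*=\min\{1/(4M),c_1^2\}$.

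Suppose first that $h_i\le h_*$. Given such a value of $Z$, we have $\xi_i\operatorname{sgn}Z\le-1+c_1\sqrt{h_i}$ with probability at least $p_0c_1^2h_i$. On this event,

$$|q_i|\ge(1-h_i)(1-c_1\sqrt{h_i})+3c_1\sqrt{h_i}\ge1+c_1\sqrt{h_i}.$$

This proves (24) for $h_i\le h_*$.

Suppose next that $h_i>h_*$, and let $R=I-S$. By (15), we have $|B_i|\le M/h_*$ and

$$\sum_{j\in B_i}|R_{ij}|\ge(1-h_i)+(1-\delta-h_i)\ge1+\delta.$$

Write $q_i=\sum_{j\in B_i}R_{ij}\xi_j+Z'$, where $Z'$ depends only on the errors outside $B_i$, and set $\operatorname{sgn}0=1$. Given $Z'$, with probability at least $(p_0(\delta/4)^\alpha)^{M/h_*}$, every $\xi_j$ with $j\in B_i$ is within $\delta/4$ of $\operatorname{sgn}Z'\operatorname{sgn}R_{ij}$. Then $|q_i|\ge(1+\delta)(1-\delta/4)\ge1+\delta/2$. This completes the proof of (24).

Let $F$ be the Euclidean distance from $q$ to the cube $[-1,1]^n$. It is convex and $1$-Lipschitz in $\xi$, and (24) gives $\mathbb EF^2\ge c\sqrt n$. On $E_\gamma$ we have $F\le1$. By (17), $\mathbb P(E_\gamma)\le C\exp(-c\sqrt n)$. □

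### 4.3 All feasible parameters

The relevant range of $\log\gamma$ can be arbitrarily long, since the sample points are not assumed to be separated. Nevertheless, polynomially many parameters suffice.

**Lemma 5** *There is a deterministic set $\Gamma\subset(0,\infty)$ with $|\Gamma|\le3n^4$ and the following property. For every $\xi\in[-1,1]^n$ and every feasible $\gamma$, some $\gamma'\in\Gamma$ satisfies*

$$\sum_{i=1}^n|h_i(\gamma)-h_i(\gamma')|\le n^{-3},\qquad\|g_\gamma-g_{\gamma'}\|_2\le n^{-2}.$$

*In particular, $E_{\gamma'}$ occurs.*

*Proof* Since $b_\gamma=(I-S_\gamma)\xi-q_\gamma$, every feasible parameter belongs to the deterministic set $\Lambda=\{\gamma:\|b_\gamma\|_2\le2\sqrt n\}$. Let $\tilde b_\gamma$ be the coordinate vector of $b_\gamma$ in an orthonormal eigenbasis of $A$, and put

$$\ell(\gamma)=\operatorname{tr}(I-S_\gamma)+\|\tilde b_\gamma\|_1.$$

Then $0\le\ell\le3n$ on $\Lambda$. The eigenvalues of $I-S_\gamma$ are nondecreasing in $\gamma$, and each coordinate of $\tilde b_\gamma$ has fixed sign and nondecreasing modulus. With $\|\cdot\|_*$ denoting the trace norm, it follows that

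$$\|S_\gamma-S_{\gamma'}\|_*+\|b_\gamma-b_{\gamma'}\|_2\le|\ell(\gamma)-\ell(\gamma')|.$$

Divide $[0,3n]$ into $3n^4$ intervals of length $n^{-3}$, and select one parameter from each nonempty preimage in $\Lambda$. As $\|\xi\|_2\le\sqrt n$, the selected set has the stated property. □

*Proof of Theorem 1* The event $\{|\sum_i\xi_i|<n^{1/2-\beta}\}$ has probability at most $Cn^{-\beta}$, by the Berry–Esseen theorem. We discard it. For each $\gamma'\in\Gamma$ we also discard the negligible events used below, whose union is negligible by Lemma 5. Let $\gamma$ be feasible, and let $\gamma'$ be as in that lemma.

(a) The residuals sum to zero, because $S_{\gamma'}$ is symmetric and fixes constant vectors. Hence

$$\|g_{\gamma'}\|_1\ge\Big|\sum_i\xi_i\Big|\ge n^{1/2-\beta}.$$

A parameter with at most $n^{2\beta}$ degrees of freedom has $\sum_i\sqrt{h_i}\le n^{1/2+\beta}$, so Lemma 3 applies to it with $J=\{1,\dots,n\}$ and $U=n^{1/2-\beta}$. Since $E_{\gamma'}$ occurs, we conclude that $\mathrm{df}(\gamma')>n^{2\beta}$. Thus $\mathrm{df}(\gamma)\ge n^{2\beta}-1$, and (13) gives $\gamma^{-d/(d+\nu)}\ge n^\beta$ for large $n$. This is (a).

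(b) If $x_i$ is not crowded, then (a) and (11) with $t=r_n$ give

$$1/h_i(\gamma)\le n/\log^3n+C_0n^{1-\beta}\le2n/\log^3n.$$

Hence $h_i(\gamma')\ge\log^3n/(3n)$. By Lemma 4 with tolerance $\delta/3$, fewer than $\delta n$ of these indices have $h_i(\gamma')\le1/2-\delta/3$. All the others have $h_i(\gamma)\ge1/2-\delta$.

(c) For each fixed $\gamma'\in\Gamma$, the function $\|g_{\gamma'}\|_2$ is convex and $1$-Lipschitz in $\xi$, and its second moment is at least $\sigma^2\sum_ih_i(\gamma')^2$. By (17), outside a negligible event,

$$\|g_{\gamma'}\|_2\ge\sigma\Big(\sum_ih_i(\gamma')^2\Big)^{1/2}-\log n.$$

Therefore $\|g_\gamma\|_2^2\ge\sigma^2\sum_ih_i(\gamma)^2-C\sqrt n\log n$. Part (b) with tolerance $\delta/4$ gives $\sum_ih_i(\gamma)^2\ge n_u/4-\delta n/2$, and (c) follows.

(d) Part (b) with tolerance $\delta/8$ gives $\mathrm{df}(\gamma)\ge\delta n/4$. Define deterministic parameters $\gamma_-<\gamma_+$ by $\mathrm{df}(\gamma_-)=\delta n/4$ and $\mathrm{df}(\gamma_+)=\delta n/8$. By (13),

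$$\gamma\le\gamma_-<\gamma_+\le Cn^{-1-\nu/d}.$$

Let $D=S_{\gamma_-}-S_{\gamma_+}=n(\gamma_+-\gamma_-)S_{\gamma_-}AS_{\gamma_+}$. All these matrices commute, and $S_\gamma\succeq S_{\gamma_-}\succeq S_{\gamma_+}$. Thus (7) yields

$$\|s^\gamma\|_\phi^2\ge y^\top S_{\gamma_-}AS_{\gamma_+}y\ge\frac{y^\top Dy}{n\gamma_+}.$$

The function $F=\|D^{1/2}y\|_2/\epsilon$ is convex and $1$-Lipschitz in $\xi$, with $\mathbb EF^2\ge\sigma^2\operatorname{tr}D=\sigma^2\delta n/8$. By (17), we have $y^\top Dy\ge c\epsilon^2n$ outside a negligible event. This proves (d). □

### 4.4 The points generated by the method

To apply Theorem 1 to the iterates, we show that global steps rarely produce crowded points. The determinant argument below is the usual information gain argument, cf. Srinivas et al. [14], combined with a comparison of log-determinant and trace as in Calandriello et al. [4]. In this subsection, constants may depend on the quantities listed in Theorem 2.

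**Lemma 6** *Let $\mathcal X$ have nonempty interior, let $n$ be large, and let $n^{-1/d}\le\rho\le1$. Any ball of radius $2\rho$ contains at most $Cn\rho^d\log^{2d+2}n$ points $x_{j+1}$ such that $n_0\le j<n$, step $j$ is global and $\gamma_j\le\rho^{d+\nu}$.*

*Proof* For such a step, let $t_j$ be the smallest number $t=2^kn^{-1/d}$, with an integer $k\ge0$, for which $j\gamma_j\le nt^{d+\nu}$. Then $t_j\le2\rho$, so $t_j$ takes $O(\log n)$ values. Fix one value $t$ and put $\lambda=nt^{d+\nu}$.

Consider a step with $t_j=t$. The set $\mathcal X$ contains at least $2t^{-d}$ disjoint closed balls of radius $ct$. One of them contains at most $nt^d/2$ of the points $x_1,\dots,x_j$. If $k=0$, it contains none. If $k\ge1$, then $j\gamma_j>n(t/2)^{d+\nu}$. In both cases, (8) and (9) give $\mu_j^{\gamma_j}(x_{j+1})\le Ct^{-\nu}$. Since $\lambda\ge j\gamma_j$, there is $u_j\in\mathcal A$ with

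$$u_j(x_{j+1})=1,\qquad\lambda\|u_j\|_\phi^2+\sum_{i\le j}u_j(x_i)^2\le W:=Cnt^d, \tag{25}$$

and we may assume $W\ge1$.

Let $z_1,\dots,z_L$ be the points to be counted for this value of $t$, in order of appearance. Form the matrix $A$ for the points $x_1,\dots,x_{n_0},z_1,\dots,z_L$, and let $T$ index the $z_l$. Put $H_l=\lambda A+D_l$, where $D_l$ is the diagonal indicator matrix of $x_1,\dots,x_{n_0},z_1,\dots,z_l$. By unisolvency, $H_0$ is positive definite.

By (25), there is a vector $u$ with entry $1$ at $z_l$ and $u^\top H_{l-1}u\le W$. The corresponding diagonal entry of $H_{l-1}^{-1}$ is thus at least $1/W$, so that $\det H_l\ge(1+1/W)\det H_{l-1}$. With $Q=(H_0^{-1})_{TT}$, we obtain

$$\frac L{2W}\le\log\frac{\det H_L}{\det H_0}=\log\det(I+Q)\le\big(1+\log(1+\|Q\|)\big)\operatorname{tr}\big(Q(I+Q)^{-1}\big). \tag{26}$$

The last step uses $\log(1+x)\le(1+\log(1+x))\,x/(1+x)$ for $x\ge0$.

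Choose polynomials $p_1,\dots,p_{n_0}$ with $p(z)=\sum_{i\le n_0}p_i(z)p(x_i)$ for all $p\in\mathcal P$. Applying (4) to the functional

$$u\mapsto u(z)-\sum_{i\le n_0}p_i(z)u(x_i) \tag{27}$$

gives $u(z)^2\le C(\|u\|_\phi^2+\sum_{i\le n_0}u(x_i)^2)$ on $\mathcal X$. Hence the diagonal entries of $Q$ are at most $C(1+1/\lambda)$. As $\lambda\ge n^{-\nu/d}$, the first factor on the right of (26) is $O(\log n)$.

By the Woodbury identity, $Q(I+Q)^{-1}=(H_L^{-1})_{TT}$, and $H_L=I+\lambda A$. We may therefore bound the trace by (12), with $t/\log^2n$ in place of $t$. This gives

$$\frac L{nt^d}\le C\log n\,\Big[\Big(\frac\rho t\Big)^d\log^{2d}n+\frac L{nt^d\log^2n}\Big].$$

For large $n$ the last term is absorbed, so $L\le Cn\rho^d\log^{2d+1}n$. Summing over the values of $t$ proves the lemma. □

*Proof of Theorem 2* Put $\rho=n^{-\beta/(2d)}$, and call a step $j<n$ *exceptional* if $\gamma_j>\rho^{d+\nu}$. For $j\ge\sqrt n$ we have $r_j\le\rho$. Theorem 1(a), applied conditionally on $x_1,\dots,x_j$, shows that such a step is exceptional with probability at most $Cj^{-\beta}$. The expected number of exceptional steps is thus $O(n^{1-\beta})$. Fix a small $\delta'>0$. By Markov's inequality, there are at most $\delta'n$ exceptional steps with probability at least $1-Cn^{-\beta}$.

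A maximal disjoint family of closed balls of radius $r_n$ about crowded points has at most $\log^3n$ members. The doubled balls cover all crowded points. By Lemma 6, at most $Cn^{1-\beta/2}\log^{2d+5}n=o(n)$ crowded points come from global steps that are not exceptional. Consequently, $n_u\ge(\theta-2\delta')n$ with probability at least $1-Cn^{-\beta}$. Parts (b) and (d) of Theorem 1, applied conditionally on $x_1,\dots,x_n$ with tolerance $\delta'$, now give (10).

Density follows along the lines of [1, 9]. By (10), almost surely $n\gamma_n\to0$ along an infinite subset of $G$. Suppose that some ball centred in $\mathcal X$ is never sampled. By (8) and (9), $\mu_n^{\gamma_n}(x_{n+1})$ is bounded on $G$. Along the infinite subset, we thus obtain functions $u_n\in\mathcal A$ of bounded semi-norm with

$$u_n(x_{n+1})=1,\qquad\max_{i\le n}|u_n(x_i)|\to0.$$

These functions are equicontinuous on $\mathcal X$, by (4) applied to the difference of the functionals (27) at two nearby points. However, compactness implies $\min_{i\le n}\|x_{n+1}-x_i\|_2\to0$, which is a contradiction. □

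## 5 Some examples on sharpness

For linear splines on a grid, the solution of the auxiliary problem can be determined asymptotically. To leading order, it depends neither on the size of the errors nor on their distribution.

**Proposition 1** *Let $d=\nu=m=1$, $\mathcal X=[0,1]$ and $x_i=i/n$. Let $f$ be Lipschitz continuous, let $n\epsilon\to\infty$, and let Assumption 1 hold with fixed $p_0$ and $\alpha$. Then the supremum $\bar\gamma$ of the feasible parameters satisfies*

$$n^2\bar\gamma\to\tfrac32\qquad\text{and}\qquad\mathrm{df}(\bar\gamma)/n\to\tfrac12\qquad\text{in probability.}$$

*Proof* For $\phi(r)=-r$ and monotonically ordered points, the interpolant is piecewise linear and

$$y^\top Ay=\frac12\sum_{i=1}^{n-1}\frac{(y_{i+1}-y_i)^2}{|x_{i+1}-x_i|}. \tag{28}$$

Hence $S_\gamma=(I+aL)^{-1}$, where $L$ is the Laplacian matrix of the path and $a=n^2\gamma/2$. On $\mathbb Z$, the corresponding resolvent has the kernel $k(j)=\zeta^{|j|}/\sqrt{1+4a}$, with $\zeta=\zeta(a)\in(0,1)$. By reflection,

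$$S_{ij}=\sum_{l\in\mathbb Z}\big[k(i-j+2nl)+k(i+j-1+2nl)\big].$$

For fixed $a$, the entries of $S$ are therefore nonnegative, $h_i\ge(1+4a)^{-1/2}$ and $\mathrm{df}(\gamma)=n(1+4a)^{-1/2}+O(1)$.

The rows of $S$ sum to one, and $(I-S)f_X=aSLf_X$. Hence

$$|q_i|\le2(1-h_i)+2a\operatorname{Lip}(f)/(n\epsilon).$$

If $a<3/4$, this is less than one for large $n$, so $\gamma$ is feasible for every realisation of the errors. If $a>3/4$, then $\gamma$ and all larger parameters have at most $(1/2-c)n$ degrees of freedom, for some $c=c(a)>0$. No point is crowded for large $n$, so Theorem 1(b) excludes these parameters with probability tending to one. □

The constant $1/2$ cannot be raised for any other surface spline or dimension either.

**Proposition 2** *Let $d,\nu,m$ be as in Sect. 2, let $\mathcal X$ have nonempty interior, let $f$ be continuous, and let the errors be independent and uniform. For every $\epsilon>0$ and every large even $n$, there are sample points, none of them crowded, and a parameter $\gamma$ with $\mathrm{df}(\gamma)\le n/2+1$ that is feasible with probability at least $1-1/n$.*

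*Proof* Take $\mathcal P$-unisolvent points $z_1,\dots,z_{n/2}$ from a grid of spacing $cn^{-1/d}$ in the interior of $\mathcal X$. Put $x_{2j-1}=z_j$ and $x_{2j}=z_j+\rho e_1$. For small $\rho>0$, no point is crowded.

The coefficients of $s^\gamma$ solve a linear system with matrix

$$\begin{pmatrix}\Phi+n\gamma I&P\\P^\top&0\end{pmatrix},$$

where $\Phi_{ij}=\phi(\|x_i-x_j\|_2)$ and $P$ is the polynomial basis matrix, see [1], Theorem 1. This matrix remains nonsingular at $\rho=0$, because $P$ has full column rank and $\Phi$ is positive semi-definite on the null space of $P^\top$. At $\rho=0$, criterion (2) fits the mean of each pair of observations.

Hence, as first $\rho\to0$ and then $\gamma\to0$, the matrix $S_\gamma$ tends to the projection that averages each pair. Its trace is $n/2$. The scaled residuals tend to $\pm(\xi_{2j-1}-\xi_{2j})/2$, uniformly in $\xi$. Almost surely, all these limits have modulus less than one. It remains to choose $\gamma$, and then $\rho$, small enough. □

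Finally, Theorem 1 is false for $\alpha=2$, and $n_u$ cannot be replaced by $n$.

**Proposition 3** *Let $\nu=m=1$ and $f=0$, and let the errors be independent.*

*(a) Let the errors have the triangular density $1-|t|$, which corresponds to $\alpha=2$. For large $n$ and any sample points, with probability at least $0.3$, all sufficiently large $\gamma$ are feasible.*

*(b) Let the errors be uniform, $\mathcal X=[0,1]$ and $\delta\in(0,1)$. There is $c>0$ such that, for every large $n$ and suitable sample points, some $\gamma$ with $\mathrm{df}(\gamma)\le\delta n$ is feasible with probability at least $c$. This parameter may depend on the errors.*

*Proof* (a) As $\gamma\to\infty$, the scaled residuals tend to $\xi_i-\bar\xi$, where $\bar\xi$ is the mean of the errors. The event $\{\max_i|\xi_i|\le1-n^{-1/2}\}$ has probability $(1-1/n)^n\to e^{-1}$. Conditionally on it, the errors are independent and symmetric with variance at most $1/6$. By Chebyshev's inequality, $|\bar\xi|<n^{-1/2}$ with conditional probability at least $5/6$. Then $\max_i|\xi_i-\bar\xi|<1$, and $5/(6e)>0.3$.

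(b) Let $x_i=\rho^i$ and $n\gamma=\rho^{k+1/2}$, with an integer $0\le k\le\delta n/2$. As $\rho\to0$, the coefficient of $(y_{i+1}-y_i)^2$ in $n\gamma\,y^\top Ay$ tends to zero for $i\le k$ and to infinity for $i>k$, by (28). Thus $S_\gamma$ tends to the projection of rank $k+1$ that keeps the first $k$ observations and averages the others.

The event $\{\max_i|\xi_i|\le1-3/n\}$ has probability tending to $e^{-3}$. Conditionally on it, the errors are independent and uniform on a symmetric interval. By the central limit theorem, the sums $\sum_{i\ge1}\xi_i$ and $\sum_{i>\lfloor\delta n/2\rfloor}\xi_i$ have opposite signs with conditional probability bounded away from zero. In that case, $|\sum_{i>k}\xi_i|\le1$ for some $k\le\delta n/2$.

For this $k$, the average of the last $n-k$ errors has modulus at most $2/n$, so all limiting scaled residuals have modulus at most $1-1/n$. The convergence as $\rho\to0$ is uniform in $\xi$ and in the finitely many $k$. A sufficiently small deterministic $\rho$ therefore proves the claim. □

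## 6 Conclusions

We have determined the price of requiring a regularised least-squares surface spline, with equal weights, to respect a common error bound that independent errors actually reach. Unless the sample points form very large clusters, the surface must keep asymptotically half of the degrees of freedom of the interpolant, and this fraction is optimal.

For the method of [1], with redrawn errors and a positive fraction of global steps, this has two consequences. The regularisation parameter is $o(1/n)$ in probability, however slowly the error bounds decrease. At the same time, the bumpiness diverges in probability whenever $(\epsilon^{(n)})^2n^{1+\nu/d}\to\infty$. For objective functions in the native space, relaxed interpolation avoids this growth, at the cost of solving a quadratic programme, cf. Schaback and Wendland [12].

Our results do not cover error bounds that overstate the noise, unequal weights or bounds, or multiquadrics and Gaussians. They also do not cover the fixed noise model with adaptively chosen points, in which the sample points depend on the errors being fitted.
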